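# Relaxed but Still Fair: Finite-Sample Guarantees for Any Number of Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

SearchFair (Lohaus, Perrot and von Luxburg, 2020) moves along the solutions of a strongly convex problem until the true unfairness vanishes. Its guarantee covers one constraint, assumes a density and a change of sign, and requires the exact population unfairness. We show that, with the training estimate in its place, the search can return an almost maximally unfair classifier. We repair this by closing the path into a sphere and adding a Gaussian shift that is drawn once. For any number $k$ of constraints, the new path contains an exactly fair deterministic classifier whenever no $k$-dimensional subspace of the feature space has positive mass. Training and true unfairness agree along the whole path up to $\tilde O(\sqrt{k/n_{\min}})$ plus a stability term, for every distribution and in every dimension, where $n_{\min}$ is the size of the smallest group. With the hinge loss, we also bound the excess error over the Bayes-optimal fair classifier, without any margin assumption.

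## 1. Introduction

A fairness guarantee should concern the classifier that is deployed and the people it will be applied to. A lender, for example, may have to equalize approval rates over several groups with a rule that neither reads group membership nor tosses coins. All that the lender can measure is the behavior of candidate rules on a finite sample.

Three kinds of methods are relevant here. Game-based methods return a random mixture of classifiers (Agarwal et al., 2018; Cotter et al., 2019). Post-processing methods adjust a score that has already been trained (Hardt et al., 2016; Woodworth et al., 2017; Xian & Zhao, 2024; Hou & Zhang, 2024). Relaxation methods replace the constraint by a convex surrogate (Zafar et al., 2017; Wu et al., 2019). Lohaus et al. (2020) showed that a fixed relaxation need not yield a fair classifier, and proposed to tune its weight. Their main theorem says that the true unfairness is continuous in this weight, so that a change of sign locates a fair solution. We strengthen this theorem.

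**Motivation: a fair solution may exist and not be found.** The intermediate value argument handles a single constraint, which excludes equalized odds and more than two groups. It assumes the change of sign, and it gives no bound on the error of the solution. It also concerns a quantity that the learner cannot observe. We show in Section 3 that estimating this quantity on the training set can fail completely.

**Contributions.** We modify the path of solutions and prove three things about it.

- It contains a fair classifier for any number of constraints. Neither a change of sign nor a density is assumed.
- This classifier can be found, up to sampling error, on the training set itself. The bound is free of the dimension and of the distribution.
- With the hinge loss, it is nearly as accurate as the best fair classifier among all randomized rules that see only the features.

The main new tool is Lemma 4: after a Gaussian shift, a small ball of linear classifiers produces only a constant expected number of sign patterns on $n$ arbitrary points.

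## 2. Problem Setting

We observe $n\ge2$ independent examples $z_i=(x_i,s_i,y_i)$ from a distribution $P$ on $\mathcal Z=\mathcal X\times\mathcal S\times\{-1,1\}$. A score $f:\mathcal X\to\mathbb R$ predicts $\operatorname{sign}f(x)$, with $\operatorname{sign}0=-1$. Its error is $\operatorname{err}(f)=P[\operatorname{sign}f(x)\neq y]$. A hat denotes the empirical version of a quantity on the training set.

**Fairness constraints.** Fix $k\ge1$ pairs $(A_j,B_j)$ of events of positive probability, determined by $(s,y)$. Let
$$D_j(f)=P[f(x)>0\mid A_j]-P[f(x)>0\mid B_j],\qquad D=(D_1,\dots,D_k).$$
We call $f$ *exactly fair* if $D(f)=0$. The difference of demographic parity (DDP) is the case $k=1$, $A_1=\{s=1\}$, $B_1=\{s=-1\}$. With $m$ groups, demographic parity and equality of opportunity take $m-1$ constraints, and equalized odds takes $2(m-1)$.

We write $K=k+1$ and $\mathcal E=\{\mathcal Z,A_1,B_1,\dots,A_k,B_k\}$. The smallest number of training examples in an event of $\mathcal E$ is $n_{\min}$. Bounds that involve it are void when it is zero.

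**Classifiers.** Let $\mathcal H$ be $\mathbb R^d$ or $\ell^2$. Fix, independently of the sample, a measurable feature map $\phi:\mathcal X\to\mathcal H$ with $\|\phi(x)\|\le1$. For a vector $w$ we write $w(x)=\sum_lw_l\phi_l(x)$. This covers linear, kernel and similarity-based classifiers. We measure the degeneracy of the features by
$$\pi=\max_{A\in\mathcal E}\ \sup_{\dim V\le k}P[\phi(x)\in V\mid A],$$
where $V$ ranges over linear subspaces.

If $\phi(x)$ has a density on $\mathbb R^d$ and $d>k$, then $\pi=0$. For the Gaussian (rbf) kernel, distinct points have linearly independent features. In that case $\pi=0$ whenever the law of $x$ has no atoms, and in general $\pi$ is at most $k$ times the largest conditional mass of a point.

## 3. When Existing Guarantees Fall Short

### 3.1. Searching on the Training Set

Given an empirical risk $R_0$ and a convex relaxation $R_1$ of the DDP, SearchFair considers
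$$w_t=\arg\min_w\ R_0(w)+tR_1(w)+\beta\|w\|^2.\tag{1}$$
Theorem 1 of Lohaus et al. (2020) shows that $t\mapsto\mathrm{DDP}(w_t)$ is continuous. Its main hypotheses are strong convexity, a bounded relaxation, densities for both groups, and Lebesgue-null decision boundaries. Their Corollary 1 gives a fair solution between two weights at which the DDP has opposite signs. In practice, their binary search is guided by the empirical DDP.

**Continuity does not control the sampling error.** This last substitution is not justified by their hypotheses.

**Proposition 1 (Failure of the empirical search).** *Consider Problem (1) over linear classifiers in the unit ball, with $\beta=1$, the hinge loss, and the hinge relaxation of Wu et al. (2019). For every large enough $n$, there is a distribution such that, with probability at least $0.99$:*

(i) *all hypotheses of Theorem 1 and Corollary 1 of Lohaus et al. (2020) hold;*

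(ii) *binary search on $[0,1]$, guided by the training DDP and run for at least four steps, returns a classifier with $|\mathrm{DDP}|\ge0.99$.*

The proof is in Section B. Strong convexity limits the influence of one example on the scores to $O(1/n)$. This is enough to decide the sign of a small score.

### 3.2. Other Guarantees

**Bounds from one sample depend on the class.** The guarantee of Agarwal et al. (2018) involves the Rademacher complexity of the class of binary classifiers, which need not be small for kernel classifiers. Mangold et al. (2023) sharpen continuity to a pointwise Lipschitz property, with a constant that depends on inverse margins. Emelianov & Perrot (2024) study fairness under Gaussian perturbation of a linear model. The finite-sample bounds in both papers grow with the dimension.

**Bounds that avoid the class use a second sample.** Cotter et al. (2019), extending Woodworth et al. (2017), choose the multipliers on an independent validation set and return a randomized classifier. Hou & Zhang (2024) obtain deterministic group-blind classifiers with distribution-free fairness bounds, and minimax excess risk under further assumptions. Their initial estimators must be independent of the calibration data, and their feasibility analysis depends on the quality of the estimated group probabilities. The fairness bound of Xian & Zhao (2024) contains a multicalibration error.

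**Calibration does not select the weight.** Menon & Williamson (2018) describe the optimal rule for a fixed trade-off weight, and Song et al. (2026) characterize the surrogates that are consistent for it. One must still find a weight at which the learned classifier is fair.

## 4. A Shifted Path with Guaranteed Fairness

Let $R_0$ be the empirical risk and let $R_1,\dots,R_k$ be convex relaxations of $D_1,\dots,D_k$. We make two changes to Problem (1). First, every term receives a signed weight. For $\lambda=(\lambda_0,\dots,\lambda_k)$ in the $k$-dimensional sphere $\Lambda=\{\lambda\in\mathbb R^K:\|\lambda\|_\infty=1\}$, let
$$w_\lambda=\arg\min_{w\in\mathcal H}\ \sum_{j=0}^k|\lambda_j|\,R_j\big(\operatorname{sign}(\lambda_j)\,w\big)+\beta\|w\|^2.\tag{2}$$
This problem is strongly convex. For $k=1$ and $\lambda=(1,t)$ with $t\in[0,1]$, it is Problem (1).

Second, we draw independent vectors $\xi_0,\dots,\xi_k$ with independent standard Gaussian coordinates and set
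$$f_\lambda(x)=w_\lambda(x)+\sigma\sum_{j=0}^k\lambda_j\xi_j(x).\tag{3}$$
For a kernel, $\xi_j(\cdot)$ is a Gaussian process with that kernel as its covariance. The draw is made once, so each $f_\lambda$ is a deterministic classifier. Such noise is known as output perturbation in differential privacy (Chaudhuri et al., 2011; Hall et al., 2013).

**Theorem 1 (Continuity, existence and uniform estimation).** *Let $P$ be any distribution, let $\beta,\sigma>0$ and $\delta\in(0,1)$. Assume that, for every sample and every $j=0,\dots,k$:*

(i) *$R_j$ is convex and $G$-Lipschitz on $\mathcal H$;*

(ii) *replacing one example changes $R_j$ by a $(G/n)$-Lipschitz function.*

*Define*
$$L=\frac{KG}{2\beta},\qquad M=K\log\!\big(2nK(1+L/\sigma)\big)+\log\frac1\delta,\qquad \varepsilon=300\sqrt M\left(\frac1{\sqrt{n_{\min}}}+\frac{L}{\sigma n}\right).$$
*Then the following statements hold.*

(a) *Almost surely, $\limsup_{\lambda'\to\lambda}\|D(f_{\lambda'})-D(f_\lambda)\|_\infty\le\pi$ for every $\lambda\in\Lambda$.*

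(b) *Almost surely, some $\lambda^*\in\Lambda$ with $\lambda_0^*\ge0$ satisfies $\|D(f_{\lambda^*})\|_\infty\le\pi$.*

(c) *With probability at least $1-\delta$ over the sample and the shift, all $\lambda\in\Lambda$ satisfy*
$$\|\widehat D(f_\lambda)-D(f_\lambda)\|_\infty\le\varepsilon\qquad\text{and}\qquad|\widehat{\operatorname{err}}(f_\lambda)-\operatorname{err}(f_\lambda)|\le\varepsilon.$$

*In particular, if $\pi=0$, then $\lambda\mapsto D(f_\lambda)$ is continuous and has a zero.*

The proof is in Section C. Conditions (i) and (ii) concern only the learner. To satisfy them, take a convex $1$-Lipschitz loss $\ell$, put $\hat g_0=-y$ and $\hat g_j=\widehat P(B_j)\mathbb I_{A_j}-\widehat P(A_j)\mathbb I_{B_j}$, and let
$$R_j(w)=\frac1n\sum_{i=1}^n|\hat g_j(z_i)|\ \ell\big(-\operatorname{sign}(\hat g_j(z_i))\,w(x_i)\big).\tag{4}$$
Here $|\hat g_j|\le1$. Replacing one example exchanges one summand and moves the other weights by at most $2/n$, so $G=4$ works. Up to normalization, the hinge loss gives the relaxation of Wu et al. (2019) used in SearchFair, and $\ell(t)=-t$ gives that of Zafar et al. (2017).

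Up to the logarithm, the first term of $\varepsilon$ is the usual cost of fitting $k$ parameters on a separate validation set. The second term is the cost of reusing the training set. For fixed $k$ and $G$, it is at most of the order of the first term once $\beta\sigma\ge n^{-1/2}$. Section B shows that its dependence on $\beta\sigma n$ is optimal up to the factor $\sqrt M$.

Theorem 1 suggests the following selection rule, for a tolerance $\tau$:
$$\hat f\in\arg\min\big\{\widehat{\operatorname{err}}(f_\lambda):\ \lambda\in\Lambda,\ \|\widehat D(f_\lambda)\|_\infty\le\tau\big\}.\tag{5}$$

**Corollary 1 (A fair classifier from one sample).** *Under the conditions of Theorem 1, let $\tau\ge\pi+\varepsilon$. With probability at least $1-\delta$, Problem (5) is feasible and every feasible $f_\lambda$ satisfies $\|D(f_\lambda)\|_\infty\le\tau+\varepsilon$.*

This is immediate from (b) and (c). On the distribution of Proposition 1, the choice $\sigma=n^{-1/2}$ already gives $|\mathrm{DDP}|=O(\sqrt{\log n/n})$. Section A shows that polynomially many convex problems suffice for fixed $k$. For $k=1$ and $\pi=0$, a binary search with logarithmically many finds a fair classifier.

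## 5. Fair Solutions that Are Nearly Optimal

Fairness alone is also achieved by a constant classifier, so we now turn to accuracy. A randomized classifier is a function $h:\mathcal X\to[-1,1]$ that predicts $1$ with probability $(1+h(x))/2$. Let $\operatorname{err}^*$ be the infimum of the error over *all* exactly fair randomized classifiers.

Put $g_0=-y$ and $g_j=P(B_j)\mathbb I_{A_j}-P(A_j)\mathbb I_{B_j}$. Let $\Gamma_j(h)=\mathbb E[g_j(z)h(x)]$ and $\Gamma=(\Gamma_1,\dots,\Gamma_k)$. Then
$$\Gamma_0(h)=2\operatorname{err}(h)-1,\qquad\Gamma_j(h)=2P(A_j)P(B_j)D_j(h)\quad(j\ge1).\tag{6}$$

The bound involves two quantities. The first is the usual approximation error of a support vector machine. With $J_\lambda(f)=\sum_{j=0}^k\mathbb E\big(|\lambda_jg_j(z)|+\lambda_jg_j(z)f(x)\big)_+$, and with $J^*_\lambda$ its infimum over all measurable $f$, it is
$$\mathcal A(\beta)=\sup_{\lambda\in\Lambda}\ \inf_{w\in\mathcal H}\big(J_\lambda(w)+\beta\|w\|^2-J_\lambda^*\big).$$
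The second measures how well the features separate the groups. Let $U\subseteq\mathbb R^k$ be the span of all vectors $\Gamma(h)$, and let
$$\kappa=\min\Big\{1,\ \inf_{u\in U,\ \|u\|_\infty=1}\mathbb E\,\Big|\mathbb E\Big[\textstyle\sum_{j=1}^ku_jg_j\ \Big|\ x\Big]\Big|\Big\}.$$
We always have $\kappa>0$. Indeed, the infimum is over a compact set, and the conditional expectation vanishes almost surely only if $u\perp U$. For $k=1$ and distinct feature laws in the two groups, $\kappa$ is $2P(A_1)P(B_1)$ times their total variation distance. Finally, let $\Lambda_U=\Lambda\cap([0,\infty)\times U)$.

**Theorem 2 (Accuracy of fair solutions).** *Use the relaxations (4) with the hinge loss. Let $\beta\le1$ and $\sigma\le\sigma_0:=\big(32K\log(2^{K+1}n/\delta)\big)^{-1/2}$. For an absolute constant $C$, put*
$$\alpha=4\mathcal A(\beta)+\frac{CK^2M}{\beta n}.$$
*With probability at least $1-\delta$:*

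(a) *every $\lambda\in\Lambda_U$ satisfies $\operatorname{err}(f_\lambda)\le\operatorname{err}^*+\frac2\kappa\big(\alpha+2k\|D(f_\lambda)\|_\infty\big)$;*

(b) *some $\lambda^*\in\Lambda_U$ satisfies both $\|D(f_{\lambda^*})\|_\infty\le\pi$ and $\operatorname{err}(f_{\lambda^*})\le\operatorname{err}^*+2\alpha/\kappa+\pi$.*

*Consequently, if $\tau\ge\pi+\varepsilon$, then with probability at least $1-2\delta$,*
$$\|D(\hat f)\|_\infty\le\tau+\varepsilon\qquad\text{and}\qquad\operatorname{err}(\hat f)\le\operatorname{err}^*+2\alpha/\kappa+\pi+2\varepsilon.$$

The learner needs to know neither $U$ nor $\kappa$. The fairness bound does not involve $\mathcal A(\beta)$, so it remains valid for a badly specified model. For fixed $k$, the shift may be as large as a constant times $1/\sqrt{\log(n/\delta)}$, because the hinge loss already penalizes scores close to zero.

**Corollary 2 (Universal consistency).** *Use the Gaussian kernel on a Euclidean space and assume only that the law of $x$ has no atoms. Fix the constraints, and take $\beta=\sqrt{\log n/n}$, $\delta=n^{-2}$, $\sigma=\sigma_0$ and $\tau=\varepsilon$ in Theorem 2. Almost surely,*
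$$\|D(\hat f)\|_\infty=O\big(\sqrt{\log n/n}\big)\qquad\text{and}\qquad\limsup_{n\to\infty}\operatorname{err}(\hat f)\le\operatorname{err}^*.$$

## 6. Conclusion

With signed weights and one Gaussian shift, convex relaxations yield deterministic classifiers that satisfy any number of fairness constraints up to sampling error and the degeneracy $\pi$. A single sample suffices, and the error is close to that of the best fair rule when the approximation error is small.

We require a fixed feature map, Lipschitz relaxations and the squared norm as regularizer. The constants are not optimized, and we report no experiments. Our search is exponential in $k$. We do not know whether this is avoidable; the closely related ham sandwich problem is PPA-complete (Filos-Ratsikas & Goldberg, 2019).

---

Section A describes the search, Section B gives the two negative examples, and Section C proves the main results.

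## A. Carrying Out the Search

Call a map $\lambda\mapsto\tilde w_\lambda$ *admissible* if it depends only on the sample, is odd, is Lipschitz on each face of $\Lambda$, and satisfies $\|\tilde w_\lambda-w_\lambda\|\le\sigma/n$. The exact path is admissible by Lemma 1. Section C proves all results with any admissible $\tilde w_\lambda$ in place of $w_\lambda$ in (3).

**Any fixed number of constraints.** Let $T=\lceil nL/\sigma\rceil$. The standard (Kuhn) triangulation of $\Lambda$ with mesh $1/T$ is symmetric under $\lambda\mapsto-\lambda$ and has $2K\,k!\,(2T)^k$ simplices. Solve Problem (2) at its vertices and interpolate affinely. By Lemma 1 the result is admissible. On each simplex, the training scores are $n$ affine functions of $k$ variables. Their $O(n^k)$ sign patterns can be listed by linear programming, and this solves Problem (5).

**One constraint.** Let $k=1$ and $\pi=0$. Almost surely the training features are nonzero and pairwise linearly independent. Hence no training score vanishes at $\lambda=(0,1)$, and by Lemma 2 no two of them vanish at the same $\lambda$.

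The half $\lambda_0\ge0$ of $\Lambda$ consists of $4T$ segments that join $(0,1)$ to $(0,-1)$. By oddness, $\widehat D$ takes opposite values at these two ends. A binary search with $O(\log(2T))$ convex problems finds a segment with $\widehat D\ge0$ at one end and $\widehat D\le0$ at the other.

Along this segment the predictions change one at a time, and each change moves $\widehat D$ by at most $1/n_{\min}$. Sorting the changes gives a point with $|\widehat D|\le1/n_{\min}$. On the event of Theorem 1(c), it has $|D|\le2\varepsilon$. If the two groups have different feature laws, then $U=\mathbb R$, and Theorem 2(a) applies to this point.

## B. Details on the Examples

**Proof of Proposition 1.** Let $s$ be uniform on $\{-1,1\}$, and let $y=s$ with probability $3/4$ in each group. Let $x=(a/n,u)$. Here $a-s$ is uniform on $[-\frac12,\frac12]$ and $u$ is uniform on the ball of radius $\frac12$ in $\mathbb R^d$, independently of each other and of $(s,y)$. The relaxation is $R_1(w)=\frac2n\sum_i(1+s_iw(x_i))_+-1$.

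For $t\in[0,1]$, put $c_i=y_i-2ts_i$, $m_t=\frac1n\sum_ic_ia_i$ and $v_t=\frac1{2n}\sum_ic_ix_i$. Then
$$2n\,v_t(x)=\frac{a\,m_t}{n}+\sum_ic_i\langle u_i,u\rangle,\qquad|a\,m_t|\le7.\tag{7}$$
By the law of large numbers, $m_t\to\frac12-2t$ uniformly in $t$, and the empirical DDP of the labels tends to $\frac12$. Fix a large $n>160$. With probability at least $0.995$, that DDP is positive, some $y_i\ne s_i$, $m_0\ge0.05$, and $m_t\le-0.05$ on $[0.3,1]$.

Now take $d$ large. We have $\langle u_i,u_l\rangle\to\frac14\mathbb I_{i=l}$ in probability as $d\to\infty$. So, with probability at least $0.995$, the $x_i$ are linearly independent and $|2nv_t(x_i)-c_i/4|\le8/n$ for all $i$ and $t$. Then all training scores lie in $(-1,1)$, and $\|v_t\|^2=\frac1{2n}\sum_ic_iv_t(x_i)<1$. The gradient of the objective vanishes at $v_t$, so $w_t=v_t$.

*Training points.* The predictions are $y_i$ for $t\le0.4$ and $-s_i$ for $t\ge0.6$. The training DDP is therefore positive on $[0,0.4]$ and equal to $-1$ on $[0.6,1]$. After four steps, the search interval lies in $[0.3,1]$.

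*Fresh points.* For $t\in[0.3,1]$, the first term in (7) has sign $-s$ and size at least $1/(40n)$. The second is at most $3\sum_i|\langle u_i,u\rangle|$ in absolute value, and this has mean at most $n/\sqrt d$ over $u$. For large $d$, Markov's inequality gives $\mathrm{DDP}(w_t)\le-0.99$ on $[0.3,1]$. This proves (ii).

In the same way $\mathrm{DDP}(w_0)\ge0.99$, so the true DDP changes sign. The problem is strongly convex, $R_1$ is bounded on the unit ball, evaluations are continuous, and both groups have densities. For every $t\ge0$, the gradient at $0$ is $-\frac1n\sum_ic_ix_i\ne0$. Hence $w_t\neq0$ and its decision boundary is a null set. This proves (i). □

**The second term of $\varepsilon$ is needed.** Take the DDP, the hinge loss and $\sigma\le1$. Let $y=s$ be uniform, and let $\phi(x)$ be uniform on the standard basis of $\mathbb R^d$, independently of $s$. Every classifier has $D=0$.

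For large $n$ and $d\gg n^2$, with high probability the training features are distinct and both groups occur. At $\lambda=(1,0)$, Problem (2) then separates over coordinates and gives $w_\lambda(x_i)=by_i$ with $b=\min\{1,1/(2\beta n)\}$. With $\Phi$ the standard normal distribution function,
$$\mathbb E_\xi\,\widehat D(f_\lambda)=2\Phi(b/\sigma)-1\ \ge\ c\,\min\{1,L/(\sigma n)\}$$
for an absolute constant $c>0$.

## C. Proofs

We write $\xi_\lambda=\sum_j\lambda_j\xi_j$ and $[t]=\max\{-1,\min\{1,t\}\}$. Throughout, $f_\lambda$ is built from an admissible path $\tilde w_\lambda$, so $\lambda\mapsto f_\lambda(x)$ is odd and continuous.

When $\mathcal H=\ell^2$, we set $v(x)=0$ if the series diverges. A Gaussian series converges almost surely at each fixed $x$. By Fubini's theorem, it almost surely converges at the training points and at $P$-almost every $x$. We use linearity only at such points. All suprema are over jointly measurable families with Polish parameter sets, so they are measurable after completion.

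### C.1. Continuity and Existence

The first lemma is the stability argument of Bousquet & Elisseeff (2002).

**Lemma 1 (Regularity of the solutions).** *We have $w_{-\lambda}=-w_\lambda$, $\|w_\lambda\|\le L$ and $\|w_\lambda-w_{\lambda'}\|\le L\|\lambda-\lambda'\|_\infty$. Replacing one example moves $w_\lambda$ by at most $L/n$.*

*Proof.* The objective in (2) is
$$F_\lambda(w)=\sum_j\big((\lambda_j)_+R_j(w)+(\lambda_j)_-R_j(-w)\big)+\beta\|w\|^2.$$
It satisfies $F_{-\lambda}(w)=F_\lambda(-w)$, which gives oddness. Let $F,F'$ be $2\beta$-strongly convex with minimizers $w,w'$, and let $F-F'$ be $b$-Lipschitz. Then
$$2\beta\|w-w'\|^2\le F(w')-F(w)+F'(w)-F'(w')\le b\|w-w'\|.$$
Compare $F_\lambda$ with $\beta\|\cdot\|^2$, with $F_{\lambda'}$, and with the objective of the modified sample. The respective values of $b$ are $KG$, $KG\|\lambda-\lambda'\|_\infty$ and $KG/n$. □

**Lemma 2 (Thin decision boundaries).** *Fix the sample. If $x_1',\dots,x_K'$ have linearly independent features, then almost surely no $f_\lambda$ vanishes at all of them. Moreover, almost surely, $P[f_\lambda(x)=0\mid A]\le\pi$ for all $\lambda\in\Lambda$ and $A\in\mathcal E$.*

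*Proof.* The vectors $Q_j=(\xi_j(x'_i))_{i\le K}$ are independent and have densities on $\mathbb R^K$. If all $K$ scores vanish at a point $\lambda$ of the face $\lambda_j=\pm1$, then
$$\mp Q_j=\sigma^{-1}(\tilde w_\lambda(x_i'))_{i\le K}+\sum_{l\neq j}\lambda_lQ_l.$$
Given $(Q_l)_{l\ne j}$, the right-hand side ranges over a Lipschitz image of $[-1,1]^k$. This is a null set in $\mathbb R^{k+1}$. There are finitely many faces, so the first claim follows.

By Fubini's theorem, almost surely the $K$-tuples that have independent features and lie in the zero set of a single $f_\lambda$ form a $P^{\otimes K}$-null set. Fix such a realization and any $\lambda$. Let $\nu$ be the law of $x$ restricted to $\{f_\lambda=0\}$.

Suppose that $\nu(\phi(x)\notin V)>0$ for every subspace $V$ of dimension at most $k$. Choosing the points one after another shows that tuples with independent features have positive $\nu^{\otimes K}$-measure, a contradiction. Hence $\{f_\lambda=0\}\subseteq\phi^{-1}(V)$ up to a null set, for some such $V$. □

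The next argument follows the proof of the ham sandwich theorem (Stone & Tukey, 1942). It uses the Borsuk–Ulam theorem: a continuous odd map from the unit sphere of a $(q+1)$-dimensional normed space to $\mathbb R^q$ has a zero.

**Lemma 3 (A fair limit point).** *For each integer $m\ge1$ there is $\lambda^m\in\Lambda_U$ such that $h_m=[mf_{\lambda^m}]$ is exactly fair. Almost surely, every limit point $\lambda^*$ of $(\lambda^m)$ satisfies*
$$\|D(f_{\lambda^*})\|_\infty\le\pi\qquad\text{and}\qquad\operatorname{err}(f_{\lambda^*})\le\limsup_m\operatorname{err}(h_m)+\pi.$$

*Proof.* The map $\lambda\mapsto\Gamma([mf_\lambda])$ from $\Lambda\cap(\mathbb R\times U)$ to $U$ is odd, and it is continuous by dominated convergence. It therefore has a zero $\lambda^m$. By oddness we may take $\lambda_0^m\ge0$. By (6), $h_m$ is exactly fair.

Along a subsequence with $\lambda^m\to\lambda^*$, we have $h_m(x)\to\operatorname{sign}f_{\lambda^*}(x)$ wherever $f_{\lambda^*}(x)\ne0$. By Lemma 2, for each $A\in\mathcal E$, all limit points of
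$$\mathbb E\big[\tfrac{1+h_m(x)}2\,\big|\,A\big]-P[f_{\lambda^*}(x)>0\mid A]$$
lie in $[0,\pi]$. Subtracting the cases $A_j$ and $B_j$ gives the first bound. The second follows in the same way from $\operatorname{err}(h)=\mathbb E[(1-yh(x))/2]$. □

**Proof of Theorem 1(a) and (b).** As $\lambda'\to\lambda$, the prediction of $f_{\lambda'}$ converges to that of $f_\lambda$ wherever $f_\lambda\ne0$. On its zero set, $f_\lambda$ predicts $-1$. By Lemma 2, all limit points of $P[f_{\lambda'}>0\mid A]-P[f_\lambda>0\mid A]$ lie in $[0,\pi]$, which gives (a). Part (b) follows from Lemma 3 and the compactness of $\Lambda_U$. □

### C.2. Uniform Estimation

We cover the path by small convex classes. For sequences $v$ and $\zeta=(\zeta_1,\dots,\zeta_k)$, let
$$\mathcal C(v,\zeta)=\Big\{x\mapsto v(x)+u(x)+\sigma\sum_{j=1}^kt_j\zeta_j(x)\ :\ u\in\mathcal H,\ \|u\|\le\frac{4\sigma}n,\ \|t\|_2\le\frac1{n\sqrt k}\Big\}.$$

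**Lemma 4 (Few sign patterns).** *Fix $w\in\mathcal H$, $\sigma'\ge\sigma$ and points $x_1',\dots,x_N'$ with $N\le n$. Let $\xi,\zeta_1,\dots,\zeta_k$ be independent standard Gaussian sequences, and let $v=w+\sigma'\xi$. Let $\Pi$ be the number of distinct sets $\{i:f(x'_i)>0\}$ with $f\in\mathcal C(v,\zeta)$. Then $\mathbb E\,\Pi\le e^5$.*

*Proof.* A family of subsets of a finite set shatters at least as many sets as it has members (Pajor, 1985). It therefore suffices to show that each nonempty $I\subseteq\{1,\dots,N\}$ is shattered with probability at most $(5/n)^{|I|}$. Summing over all $I$ then gives $\mathbb E\,\Pi\le(1+5/n)^N\le e^5$.

Suppose that $I$ is shattered. For each $J\subseteq I$, choose a member of $\mathcal C(v,\zeta)$ whose vector of scores $y^J\in\mathbb R^I$ is positive exactly on $J$.

First, the features indexed by $I$ are linearly independent. Otherwise $\sum_{i\in I}a_i\phi(x_i')=0$ with some $a_i>0$. Then $\langle a,y^J\rangle=0$ for all $J$, which fails for $J=\{i:a_i>0\}$.

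Second, $0$ lies in the convex hull of the $y^J$. Otherwise some $a$ satisfies $\langle a,y^J\rangle>0$ for all $J$, which fails for $J=\{i:a_i<0\}$. Since $\mathcal C(v,\zeta)$ is convex, one of its members vanishes at every $x_i'$ with $i\in I$. As a linear functional, it vanishes on the span of their features.

Let $b_1,\dots,b_{|I|}$ be a fixed orthonormal basis of this span. We conclude that
$$|\langle v,b_l\rangle|\le\frac{4\sigma}n+\frac{\sigma}{n\sqrt k}\Big(\sum_{j=1}^k\langle\zeta_j,b_l\rangle^2\Big)^{1/2}\qquad\text{for }l=1,\dots,|I|.$$
By orthonormality, these $|I|$ events are independent. In each of them, the right-hand side is independent of $v$ and has mean at most $5\sigma/n$. The density of $\langle v,b_l\rangle$ is at most $1/(\sigma\sqrt{2\pi})<1/(2\sigma)$, where $\pi$ is here the circle constant. Each event thus has probability at most $5/n$. □

The centers of our classes will depend on the training set. To handle this, we use the principle that private outputs generalize (Dwork et al., 2015), which Bassily et al. (2016) extended to statistics with bounded differences. We prove a moment version of it.

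**Lemma 5 (Reusing the sample).** *Let $S$ consist of $N$ independent draws from one distribution. Assume that replacing one of them moves $w(S)\in\mathcal H$ by at most $\rho\sigma$, and changes $q(v,S)\in[0,1]$ by at most $1/N$ for every $v$. Let $\bar q(v)=\mathbb E_{S'}q(v,S')$ for an independent copy $S'$, and let $\Delta(v,S)=q(v,S)-\bar q(v)$. Let $v=w(S)+\sigma'\xi$, with $\sigma'\ge\sigma$ and an independent standard Gaussian $\xi$. Then, for every even $p\ge2$,*
$$\|\Delta(v,S)\|_{L^p}\le22\sqrt p\,\big(N^{-1/2}+\rho\big).$$

*Proof.* Write $\Delta=\Delta(v,S)$ and $a=\|\Delta\|_{L^p}\le1$. We may assume $p\le N$, $p\rho^2\le1$ and $a\ge p/N$, since otherwise the claim is immediate.

For fixed $v$, write $\Delta(v,S)=\sum_id_i(v,S)$ as a sum of Doob martingale differences. Each $d_i$ depends on $v,z_1,\dots,z_i$, is bounded by $1/N$, and has mean zero in $z_i$.

Let $S^i$ be $S$ with $z_i$ replaced by an independent copy, and let $v^i=w(S^i)+\sigma'\xi$. Since $z_i$ is independent of $(v^i,S^i)$,
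$$\mathbb E\big[d_i(v^i,S)\,\Delta(v^i,S^i)^{p-1}\big]=0.$$
Condition on $S$ and $S^i$. By the Cameron–Martin formula, the law of $v^i$ has density $W_i=\exp(b\gamma-b^2/2)$ with respect to the law of $v$. Here $b=\|w(S^i)-w(S)\|/\sigma'\le\rho$, and $\gamma$ is standard normal under the law of $v$. With $d_i=d_i(v,S)$ and $\Delta_i=\Delta(v,S^i)$, the last display becomes $\mathbb E[d_i\Delta_i^{p-1}W_i]=0$. Therefore
$$a^p=\sum_i\mathbb E\big[d_i(\Delta^{p-1}-\Delta_i^{p-1})\big]+\sum_i\mathbb E\big[d_i\Delta_i^{p-1}(1-W_i)\big].$$

The inequality $|1-e^y|\le|y|(1+e^y)$ and the Cauchy–Schwarz inequality give
$$\|1-W_i\|_{L^p}\le\big(\rho\sqrt{2p}+\rho^2/2\big)\big(1+e^{p\rho^2}\big)\le8\rho\sqrt p.$$
Since $|\Delta_i-\Delta|\le1/N$, the mean value theorem and Hölder's inequality yield
$$a^p\le\frac pN\Big(a+\frac1N\Big)^{p-2}+8\rho\sqrt p\,\Big(a+\frac1N\Big)^{p-1}.$$
As $a\ge p/N$, we have $(a+1/N)^j\le e\,a^j$ for $j\le p$. Hence $a^2\le ep/N+8e\rho\sqrt p\,a$, and so $a\le\sqrt{ep/N}+8e\rho\sqrt p$. □

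**Proof of Theorem 1(c).** As in Cotter et al. (2019), we cover the set of weights. Let
$$r=\frac1{2n(\sqrt k+L/\sigma)},\qquad\text{so that}\qquad r\le\frac12,\quad Lr\le\frac\sigma{2n},\quad 2r\le\frac1{n\sqrt k}.\tag{8}$$
There is a Euclidean $r$-net $\mathcal N\subseteq\Lambda$ with $|\mathcal N|\le(1+2\sqrt K/r)^K\le(2nK(1+L/\sigma))^{2K}$.

*Covering the path.* Fix $\mu\in\mathcal N$ and an orthonormal basis $e_1,\dots,e_k$ of $\mu^\perp$. Put $v=w_\mu+\sigma\xi_\mu$ and $\zeta_j=\xi_{e_j}$. The $\zeta_j$ are independent standard Gaussian sequences. They are independent of $\sigma\xi_\mu$, which is Gaussian with scale $\sigma'=\sigma\|\mu\|_2\ge\sigma$.

Let $\|\lambda-\mu\|_2\le r$, and write $\lambda=a(\mu+t)$ with $t\perp\mu$. Then $|a-1|\le r$ and $\|t\|_2\le2r$. We have $f_\lambda/a=v+u+\sigma\xi_t$ with $u=\tilde w_\lambda/a-w_\mu$. By Lemma 1 and (8),
$$\|u\|\le2\big(\|\tilde w_\lambda-w_\mu\|+r\|w_\mu\|\big)\le2(\sigma/n+2Lr)\le4\sigma/n.$$
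So $f_\lambda$ makes the same predictions as a member of $\mathcal C(v,\zeta)$.

*One class and one rate.* There are $2k+1$ rates to estimate. Each has the form $\mathbb E[\chi(f,z)\mid A]$. Either $\chi=\mathbb I_{f(x)>0}$ and $A\in\{A_j,B_j\}$, or $\chi=\mathbb I_{\operatorname{sign}f(x)\ne y}$ and $A=\mathcal Z$. Let $S$ consist of the $N$ training examples in $A$, and let
$$q(v,S)=\sup_{f\in\mathcal C(v,\zeta)}\Big|\frac1N\sum_{z\in S}\chi(f,z)-\mathbb E[\chi(f,z)\mid A]\Big|.$$
Condition on $\zeta$, on the indices of the examples in $A$, and on the examples outside $A$. Then $S$ consists of independent draws from $P(\cdot\mid A)$. By Lemma 1, Lemma 5 applies with $\rho=L/(\sigma n)$. By Markov's inequality, with probability at least $1-e^{-p}$,
$$q(v,S)\le\bar q(v)+22e\sqrt p\,(N^{-1/2}+\rho).$$

Let $\bar\Pi$ be the mean number of sign patterns of $\mathcal C(v,\zeta)$ on $N$ fresh points from $P(\cdot\mid A)$. Symmetrization, Massart's finite class lemma and Jensen's inequality give $\bar q(v)\le2\sqrt{2\log(2\bar\Pi)/N}$.

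Now condition on the training set instead. Lemma 4 and Fubini's theorem give $\mathbb E\,\bar\Pi\le e^5$, so $\bar\Pi\le e^{5+p}$ with probability at least $1-e^{-p}$. Altogether, with probability at least $1-2e^{-p}$,
$$q(v,S)\le66\sqrt p\,(N^{-1/2}+\rho).$$

*Union bound.* Let $p$ be the smallest even integer that is at least $\log(2(2k+1)|\mathcal N|/\delta)$. Then $p\le4M$. With probability at least $1-\delta$, all rates of all $f_\lambda$ are estimated within $132\sqrt M(n_{\min}^{-1/2}+\rho)\le\varepsilon/2$. Each $D_j$ is a difference of two rates. □

### C.3. Accuracy

Let $c_\lambda(x)=\mathbb E[\sum_{j=0}^k\lambda_jg_j\mid x]$, so that $|c_\lambda|\le K$. For $h:\mathcal X\to[-1,1]$, define
$$\operatorname{Reg}_\lambda(h)=\mathbb E\big[c_\lambda h+|c_\lambda|\big]=\sum_{j=0}^k\lambda_j\Gamma_j(h)+\mathbb E|c_\lambda|\ \ge0.$$
We have $(|a|+at)_+\ge|a|+a[t]$, with equality when $|t|\le1$. Hence $J_\lambda^*=\sum_j\mathbb E|\lambda_jg_j|-\mathbb E|c_\lambda|$, and
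$$\operatorname{Reg}_\lambda([f])\le J_\lambda(f)-J_\lambda^*.\tag{9}$$
This is a weighted form of the hinge inequality of Zhang (2004). The first step of the next proof follows Sridharan et al. (2008).

**Lemma 6 (Small regret along the path).** *Under the conditions of Theorem 2, with probability at least $1-\delta$, we have $\operatorname{Reg}_\lambda(h)\le\alpha$ for all $\lambda\in\Lambda$, both for $h=\operatorname{sign}f_\lambda$ and for $h=[mf_\lambda]$ with any $m\ge8$.*

*Proof. Estimation.* Fix $\mu\in\mathcal N$. Let $F=J_\mu+\beta\|\cdot\|^2$ have minimizer $w^\circ$, and let $\hat F$ be the objective (2) at $\mu$. Put $\theta=C_1K\sqrt{M/n}$ and $\varrho=2\theta/\beta$, with $C_1$ a large absolute constant. We claim that, with probability at least $1-\delta/2$, all $\mu\in\mathcal N$ satisfy
$$\sup_{\|w-w^\circ\|\le\varrho}\big|(F-\hat F)(w)-(F-\hat F)(w^\circ)\big|\le\theta\varrho.\tag{10}$$

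First use $g_j$ in place of $\hat g_j$ in $\hat F$. The loss of one example is then $K$-Lipschitz in its score. By symmetrization and contraction, the supremum has mean at most $4K\varrho/\sqrt n$. By McDiarmid's inequality, it exceeds its mean by more than $K\varrho\sqrt{2\log(4|\mathcal N|/\delta)/n}$ with probability at most $\delta/(4|\mathcal N|)$.

Returning to $\hat g_j$ adds a function with Lipschitz constant $\sum_j\|\hat g_j-g_j\|_\infty$. By Hoeffding's inequality, this is at most $2k\sqrt{\log(16k/\delta)/(2n)}$ with probability at least $1-\delta/4$. This proves (10).

If $\|w-w^\circ\|=\varrho$, strong convexity and (10) give $\hat F(w)-\hat F(w^\circ)\ge\beta\varrho^2-\theta\varrho>0$. By convexity, $w_\mu$ lies inside the ball. Then (10) gives $F(w_\mu)\le F(w^\circ)+\theta\varrho$, and hence
$$J_\mu(w_\mu)-J_\mu^*\le\mathcal A(\beta)+2\theta^2/\beta.\tag{11}$$

*The shift.* Let $\nu(x)=\sigma\sum_j|\xi_j(x)|$, which bounds the shift at $x$ for every $\lambda$. It is the maximum of $2^K$ centered Gaussians of variance at most $\sigma^2K$. For fixed $x$, it exceeds $1/4$ with probability at most $2^Ke^{-1/(32\sigma^2K)}\le\delta/(2n)$. By Markov's inequality, $P[\nu(x)>1/4]\le1/n$ with probability at least $1-\delta/2$ over the shift.

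*Combining the two events.* Let $\mu\in\mathcal N$ be within distance $r$ of $\lambda$, and let $h^\circ=-\operatorname{sign}c_\mu$. Then $\operatorname{Reg}_\mu(h)=\mathbb E[|c_\mu|(1-h^\circ h)]$. By (8), $\|\tilde w_\lambda-w_\mu\|\le2\sigma/n\le1/8$.

If $h^\circ(x)w_\mu(x)\ge1/2$ and $\nu(x)\le1/4$, then $h^\circ(x)f_\lambda(x)\ge1/8$, and so $h(x)=h^\circ(x)$. Therefore
$$\operatorname{Reg}_\mu(h)\le2\,\mathbb E\big[|c_\mu|\,\mathbb I_{h^\circ w_\mu<1/2}\big]+\frac{2K}n\le4\operatorname{Reg}_\mu([w_\mu])+\frac{2K}n.$$
Also, $|\operatorname{Reg}_\lambda(h)-\operatorname{Reg}_\mu(h)|\le2\|\lambda-\mu\|_1\le2/n$. The lemma follows from (9), (11) and $\beta\le1$. □

The last lemma bounds the weight $\lambda_0$ from below. The constant $\kappa$ plays the role that a feasibility margin plays in Cotter et al. (2019).

**Lemma 7 (From regret to error).** *Let $\lambda\in\Lambda_U$ and $\operatorname{Reg}_\lambda(h)\le\alpha$. With $\eta=\alpha+\|\Gamma(h)\|_1$, we have $\operatorname{err}(h)\le\operatorname{err}^*+2\eta/\kappa$.*

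*Proof.* We may assume $\eta\le\kappa/2$, since otherwise the bound exceeds $1$. The hypothesis gives
$$\lambda_0\Gamma_0(h)+\mathbb E|c_\lambda|\le\eta.\tag{12}$$
Every exactly fair $h'$ satisfies $\lambda_0\Gamma_0(h')+\mathbb E|c_\lambda|=\operatorname{Reg}_\lambda(h')\ge0$. Subtracting and using (6) yields $2\lambda_0(\operatorname{err}(h)-\operatorname{err}^*)\le\eta$.

It remains to show that $\lambda_0\ge\kappa/4$. This is clear if $\lambda_0=1$. Otherwise $(\lambda_1,\dots,\lambda_k)\in U$ has sup norm $1$, so $\mathbb E|c_\lambda|\ge\kappa-\lambda_0$. Since $\Gamma_0(h)\ge-1$, inequality (12) gives $2\lambda_0\ge\kappa-\eta\ge\kappa/2$. □

**Proof of Theorem 2.** Work on the event of Lemma 6. By (6), $\|\Gamma(h)\|_1\le2k\|D(h)\|_\infty$, so Lemma 7 with $h=\operatorname{sign}f_\lambda$ gives (a).

The classifiers $h_m$ of Lemma 3 are exactly fair. For $m\ge8$, Lemmas 6 and 7 give $\operatorname{err}(h_m)\le\operatorname{err}^*+2\alpha/\kappa$. Lemma 3 then gives (b).

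If the event of Theorem 1(c) also holds, then $f_{\lambda^*}$ is feasible in (5). Hence $\|D(\hat f)\|_\infty\le\tau+\varepsilon$ and $\operatorname{err}(\hat f)\le\widehat{\operatorname{err}}(f_{\lambda^*})+\varepsilon\le\operatorname{err}(f_{\lambda^*})+2\varepsilon$. □

**Proof of Corollary 2.** Here $\pi=0$, $M=O(\log n)$ and $L/(\sigma n)=O(n^{-1/2})$. Almost surely, $n_{\min}/n$ has a positive limit. Thus both $\varepsilon$ and $M/(\beta n)$ are $O(\sqrt{\log n/n})$.

The function space of the Gaussian kernel is dense in $L^1$ of every probability measure on Euclidean space (Steinwart & Christmann, 2008, Theorem 4.63). The functional $J_\lambda$ is $K$-Lipschitz on $L^1$ and is minimized by a bounded function. So, for every $\eta>0$ and every $\lambda$, some $w\in\mathcal H$ has $J_\lambda(w)-J_\lambda^*<\eta$.

This inequality persists in a neighborhood of $\lambda$. By compactness, finitely many $w$ serve all of $\Lambda$. Hence $\mathcal A(\beta)\to0$ as $\beta\to0$. Since $\kappa>0$, Theorem 2 and the Borel–Cantelli lemma complete the proof. □
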